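# An asymptotically optimal subinterval selection rule for constrained branch-and-bound on random search trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval branch-and-bound methods for inequality constrained problems rank their boxes by heuristic indices that mix the objective with the constraints. We determine how to do this in an average-case model of Karp–Pearl type, where the changes of the enclosures at different subdivisions are bounded, independent and identically distributed. The task is to find a certainly feasible box of depth $H$ that attains a given objective value. For strictly solvable problems with $r$ constraints we give an explicit index that does not depend on the distribution. When $H$ is large compared with $\ln^2((r+1)H)$, its expected number of subdivisions is within a factor $1+o(1)$ of what any selection rule needs, even one that knows the distribution. In the same model the Moore–Skelboe rule, the RejectIndex and its product with the feasibility degree can need exponentially many subdivisions. For fixed $r$ and budgets linear in $H$, we also give a nearly optimal variant that needs no estimate of the minimum value.

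**Keywords:** global optimization, inequality constraints, interval analysis, subinterval selection, random search trees.

## 1. Introduction

Consider the problem

$$\min f(x)\quad\text{subject to}\quad g_j(x)\le 0,\ \ j=1,\dots,r,\qquad x\in X_0, \tag{1}$$

where $X_0\subset\mathbb R^n$ is a box. An interval branch-and-bound method repeatedly takes a box from a list and subdivides it. The order in which the boxes are taken decides how soon a good feasible point is found.

Markót, Fernández, Casado and Csendes [11] proposed to rank the boxes by the product of the RejectIndex and one feasibility degree for each constraint. Supplied with the minimum value, their rules sometimes saved two orders of magnitude of work, but the best rule varied from problem to problem. This leaves two questions. Is there a best way to weigh the objective against the constraints? Can one do without the minimum value?

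We answer both for random search trees with bounded, independent and identically distributed changes of the enclosures. The main result, Theorem 2, says that one explicit index is asymptotically optimal, with ratio tending to 1, for all distributions at once. It assumes that the problem is strictly solvable and that the depth is large. The index takes $O(r)$ operations per box, and the error term depends only logarithmically on $r$.

Throughout, the subdivision rule is fixed. We count the subdivisions needed to find a verified solution, not those needed to exclude all better points. The model is an idealization, and no claim is made about an arbitrary individual problem (1).

Section 2 describes the model and earlier work, and Section 3 defines the index. Section 4 contains the theorems and their proofs. Section 5 lists open questions.

## 2. Interval branch-and-bound and random search trees

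Let $\mathbf f$ and $\mathbf g_j$ be isotone inclusion functions. Underlining and overlining denote lower and upper bounds, and $w$ denotes width. A target value $\hat f$ is given, for example a value slightly better than the best known one. Put $d=r+1$ and

$$u_0(X)=\overline{\mathbf f}(X)-\hat f,\qquad u_j(X)=\overline{\mathbf g}_j(X),\quad j=1,\dots,r.$$

The *level* $k(X)$ of a box is its depth in the search tree. Boxes of level $H\ge2$ are not subdivided. A *solution* is a box of level $H$ with $u_j\le0$ for all $j$. It has *margin* $\delta$ if $u_j\le-\delta H$ for all $j$.

**Prototype algorithm**

1. Put $X_0$ into the working list.
2. Select a box of the list, called the *leading box*.
3. If it meets the stopping criterion, return it. Otherwise replace it by its subboxes and go to Step 2.

A *selection rule* is any way of carrying out Step 2. It may be randomized and may use everything observed so far. The indices of [4, 5, 11] are

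$$p(X)=\frac{\hat f-\underline{\mathbf f}(X)}{w(\mathbf f(X))},\qquad pu(X)=\prod_{j=1}^r\min\Big\{\frac{-\underline{\mathbf g}_j(X)}{w(\mathbf g_j(X))},1\Big\}.$$

We keep the numbering of the rules in [11].

- **C1** selects the smallest $\underline{\mathbf f}$ (Moore–Skelboe), and **C2** the oldest box (Hansen).
- **C3** selects the largest RejectIndex $p$, and **C5** the largest product $p\cdot pu$.
- **C4** and **C6** are the hybrid versions of C3 and C5. They first go down level by level, subdividing the $N_m$ best available boxes of each level. They then process the remaining boxes by C1.

The *pattern* of a box is what its subdivision reveals: the number of subboxes and the changes of all enclosures.

**Definition 1.** *In the* random model, *the patterns of the boxes are independent with a common law $\mu$. Each box has between $2$ and $s$ subboxes, and on passing to a subbox the vector $u$ decreases by some $\xi\in[0,1]^d$.*

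The bound $1$ fixes the units of the functions. Within a pattern, the subboxes and the functions may depend on each other arbitrarily. A deterministic law arises, for example, when each function has the form $\sum_i\varphi_j(x_i)$, the natural interval extension is used on a cube, and each of the $H=n$ coordinates is cut once.

**Definition 2.** *The problem is* $\delta$-solvable *if, with probability at least $1/H$, the tree contains a solution with margin $\delta$.*

This is a Slater-type condition. It says nothing about how hard a solution is to find.

For the RejectIndex, Csendes [5, 6] gave convergence conditions, and Kreinovich and Csendes [10] gave a justification by symmetry arguments. Neveu, Trombettoni and Araya [13] compared further rules for constrained problems experimentally.

For a single function, random search trees were studied by Karp and Pearl [9] and by McDiarmid and Provan [12], who found nearly optimal leaves in linear expected time. Aldous [1] expressed the speed of best-first search through a distributional fixed point. The variable $W$ in Section 4.2 is a finite-horizon version of the max–min variable behind his formula. Aldous [2] and Pemantle [14] studied how the cost grows as the target approaches the optimum. Pemantle also allows queries at nodes that have not been generated, which the prototype algorithm does not.

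When the law is known, the theory of branching bandits and nested search gives optimal indices [16, 17]. These are defined by dynamic programs and depend on the law. Our index has no such dependence. It uses exponential penalties, a device familiar from derandomization [15] and online resource allocation [7]. What is new is that best-first search with such a penalty is optimal to first order among all selection rules.

## 3. A new index for constrained problems

A function with $u_j(X_0)\le0$ satisfies its requirement on every box. It is omitted from all sums over $j$ below. If $u_j(X_0)>H$, there is no solution. We may therefore assume that $b_j=u_j(X_0)/H\in(0,1]$.

On the way to a solution, $u_j$ must fall by $b_j$ per level on average. The *lag* of a box behind this schedule is

$$z_j(X)=u_j(X)-(H-k(X))\,b_j .$$

It is zero at $X_0$, equals $u_j$ at level $H$, and changes by at most $1$ per level. Put

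$$L=\ln(2dH),\qquad \eta=2\,(L^2/H)^{1/3},\qquad \beta=\frac{L}{\eta H}, \tag{2}$$

and define

$$\psi(X)=k(X)-\sum_jP_j(X),\qquad P_j(X)=\frac1d\exp\big(\beta\,(z_j(X)+\eta\,k(X))\big). \tag{3}$$

**C9:** select the box with the largest $\psi$, breaking ties by a fixed order, and stop when the leading box has level $H$.

To compare this with C5, suppose that all enclosures have width $H-k(X)$. Then $z_0(X)=(p(X_0)-p(X))\,w(\mathbf f(X))$. The same formula holds for each constraint, with its untruncated feasibility degree in place of $p$. Thus $e^{\psi}$ is again a product with one factor for each function. Each factor, however, measures what has been lost *since the initial box*, and a further factor rewards depth.

## 4. Complexity analysis

### 4.1. Analysis of the earlier selection rules

We first show that no other smooth combination of $p$ and $pu$ that rewards $p$ can be uniformly efficient.

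**Theorem 1.** *Let $\Psi(p,pu)$ be continuously differentiable near a point $(p_0,v_0)\in(0,1)^2$ at which $\partial\Psi/\partial p>0$. There are $c,\delta>0$, a deterministic law with $r=1$ and $s=2$, and initial enclosures such that the following holds for all large $H$. A solution with margin $\delta$ can be found with $H$ subdivisions, but each of the following rules needs at least $2^{cH}$ subdivisions to generate any solution:*

- *the rule of largest $\Psi$;*
- *its hybrid version, with any $N_m$;*
- *the rules C1 and C2.*

*In particular, the conclusion applies to each of C1–C6.*

*Proof.* Let both enclosures have width $H-k$ at level $k$, and let $(p,pu)=(p_0,v_0)$ at $X_0$. The left subbox raises the lower bounds of $f$ and $g_1$ by $(p_0-\delta,\,v_0-\delta)$. The right subbox raises them by $(0,\,v_0+\tau)$. After $k_1$ left and $k_2$ right steps, with $k=k_1+k_2$,

$$\hat f-\underline{\mathbf f}=p_0(H-k)+\delta k_1+p_0k_2,\qquad -\underline{\mathbf g}_1=v_0(H-k)+\delta k_1-\tau k_2 .$$

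So the leftmost path ends in a solution with margin $\delta$, and every solution has $k_2\le\delta H/\tau$.

Fix $\tau\in(0,1-v_0)$ such that $a=p_0\,\partial_1\Psi-\tau\,\partial_2\Psi$ is positive at $(p_0,v_0)$. Write the index of a box as $F(k_1/H,k_2/H)$. At the origin and for $\delta=0$, the partial derivatives of $F$ are $0$ and $a$. By continuity there is $\alpha\in(0,1/4)$ with $\alpha<\min\{p_0,v_0\}$ such that, for $\delta\le\alpha$ and $k\le\alpha H$,

$$|\partial_1F|\le a/10,\qquad |\partial_2F-a|\le a/10,\qquad 0<p,\,pu<1 .$$

In particular, neither the feasibility test nor the cut-off test with $\hat f$ discards a box of these levels.

Take $\delta=\alpha\tau/10$ and $m=\lfloor\alpha H/2\rfloor$. Let $Y_i$ be the rightmost box of level $i$. Call a box *useful* if there is a solution below it. On levels up to $2m$:

- every useful box has index at most $F(0)+0.21\,a\alpha$;
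- $Y_m$ and all its descendants have index at least $F(0)+0.8\,am/H\ge F(0)+0.3\,a\alpha$.

On these levels a right subbox outranks both its parent and its sibling. Hence the rule of largest $\Psi$ selects $Y_0,\dots,Y_m$ in turn. It then subdivides all $2^m$ descendants of $Y_m$ of level $2m$ before it selects another useful box.

The parent of a solution has $k_1\ge H-1-\alpha H/10>2m$. Its lower bound for $f$ therefore exceeds that of every box of level at most $2m$. So C1 subdivides all those boxes first, and so does C2.

The first phase of the hybrid rule selects $Y_0,\dots,Y_m$, since each is the best box of its level. If this phase selects a useful box of level $2m$, it has selected a useful box on every earlier level. By induction on the level, it has then selected all descendants of $Y_m$ down to level $2m$. Otherwise a solution is generated only in the second phase, and the argument for C1 applies. □

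### 4.2. Analysis of the new selection rule

Assume that $\eta\le1/5$. This implies $H\ge1000$ and $L\ge7$. Put

$$K=\lfloor4L/\eta\rfloor,\qquad J=\lfloor\eta K/2\rfloor .$$

From $\eta^3H=8L^2$ we obtain

$$\beta K\le\eta/2,\qquad KL\le\eta^2H/2,\qquad 2K\le\eta H,\qquad 2^J\eta\ge2H. \tag{4}$$

For the last inequality, $J>2L-1.1$ gives $2^J\ge(2H)^{4/3}/3$, while $\eta\ge7H^{-1/3}$.

For the analysis only, we continue the tree below level $H$ with independent patterns. Let $\lambda=(\lambda_j)\ge0$ be a vector of multipliers, and write $|\lambda|=\sum_j\lambda_j$. Give a step with decrement $\xi$ the *gain*

$$1+\sum_j\lambda_j(\xi_j-b_j-3\eta).$$

The gain lies between $1-(1+3\eta)|\lambda|\ge-2|\lambda|$ and $1+|\lambda|$. If $Y$ is $m$ levels below $X$, the total gain from $X$ to $Y$ is

$$G_\lambda(X,Y)=m-\sum_j\lambda_j\big(z_j(Y)-z_j(X)+3\eta m\big).$$

Define

$$W_\lambda(X)=\max_{Y_1,\dots,Y_K}\ \min_{1\le m\le K}G_\lambda(X,Y_m),$$

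where the maximum is over downward paths $X,Y_1,\dots,Y_K$. We have $W_\lambda(X)\le1+|\lambda|$, and the law of $W_\lambda(X)$ does not depend on $X$. With $x^+=\max\{x,0\}$, put

$$\sigma(\lambda)=\mathbb E\,W_\lambda^+,\qquad \nu=\inf_{\lambda\ge0}\sigma(\lambda),\qquad \rho=\inf_{\lambda\ge0}\mathbb P(W_\lambda\ge0).$$

The first lemma says that no rule collects gain much faster than $\sigma(\lambda)$ per subdivision.

**Lemma 1.** *Let $\lambda\ge0$.*

*(a) Every downward path $Y_0,\dots,Y_m$ satisfies*

$$\sum_{i<m}W_\lambda^+(Y_i)\ge G_\lambda(Y_0,Y_m)-2K|\lambda| .$$

*(b) Let $\mathcal D$ be the set of boxes that some rule subdivides within a fixed range of levels. For every event $A$ of probability $q>0$ and every $\theta>0$,*

$$\theta\,\mathbb E\Big[\sum_{X\in\mathcal D}W_\lambda^+(X)\,\Big|\,A\Big]\le(e^\theta-1)\,\sigma(\lambda)\,\mathbb E\big[\,|\mathcal D|\ \big|\ A\big]+K(1+|\lambda|)\ln\frac1q .$$

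*Proof.* (a) Extend the path arbitrarily to $Y_{m+K}$. Put $y_i=G_\lambda(Y_0,Y_i)$ and $y_i^*=\min\{y_t:i\le t\le m+K\}$. For $i<m$,

$$y^*_{i+1}-y^*_i=(y^*_{i+1}-y_i)^+\le W_\lambda^+(Y_i).$$

Sum over $i$, and use $y_0^*\le0$ and $y_m^*\ge y_m-2K|\lambda|$.

(b) Put $V(X)=W_\lambda^+(X)/(1+|\lambda|)\in[0,1]$ and $v=\mathbb E\,V$. The variable $V(X)$ depends only on the patterns in the *window* of $X$, which consists of $X$ and its descendants fewer than $K$ levels below it.

Divide the boxes into $K$ classes by their level modulo $K$, and fix a class $c$. Run the rule. Whenever it subdivides a box of class $c$ in the given range, expose the whole window of that box, without telling the rule. This window contains no previously subdivided box and is disjoint from the other windows of the class. Its patterns are therefore independent of everything exposed before.

Since $\mathbb E\,e^{\theta V}\le\exp((e^\theta-1)v)$, the sum

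$$S_c=\sum_{X\in\mathcal D\text{ of class }c}\big(\theta V(X)-(e^\theta-1)v\big)$$

satisfies $\mathbb E\,e^{S_c}\le1$. Here we stop a supermartingale after a bounded number of steps. By convexity, $S=\frac1K\sum_cS_c$ satisfies $\mathbb E\,e^S\le1$. Jensen's inequality gives $q\exp(\mathbb E[S\mid A])\le1$, which is the assertion. □

The second lemma says that C9 descends at a speed of about $\nu$ or more, although it never computes a minimizing multiplier. Let $T$ be its number of subdivisions.

**Lemma 2.** *If $\eta\le1/5$ and $\rho\ge\eta$, then C9 returns a solution with probability at least $1-e^{-H}$, and $\mathbb E\,T\le(H+4)/\nu$.*

*Proof.* Let $M(X)$ be the maximum, over all paths from $X$ to level $H$, of the smallest $\psi$ on the path, including $X$ itself. Call $X$ *safe* if $M(X)=\psi(X)$. For $k(X)<H$ put

$$M'(X)=\max\{M(Y):Y\text{ is a subbox of }X\},\qquad \Gamma(X)=\big(M'(X)-\psi(X)\big)^+ .$$

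Thus $M(X)=\min\{\psi(X),M'(X)\}$.

*Step 1: an identity for best-first search.* Let $\Phi$ be the largest value of $M$ in the working list, and suppose the leading box $X$ is subdivided. Every other box $Y$ of the list has $M(Y)\le\psi(Y)\le\psi(X)$. If $M'(X)\le\psi(X)$, then $\Phi$ does not change. Otherwise it rises from $\psi(X)$ to $M'(X)$. At the end, $\Phi=\psi(X^*)$ for the returned box $X^*$. Hence

$$\sum_{X\text{ subdivided}}\Gamma(X)=\psi(X^*)-M(X_0). \tag{5}$$

*Step 2: linearization.* Fix a box $X$ and put $\lambda_j=\beta P_j(X)$. Let $Z$ be $m\le K+J$ levels below $X$, and put $x_j=\beta(z_j(Z)-z_j(X)+\eta m)$. Since $m\le1.1K$, the first inequality of (4) gives $|x_j|\le1.2\beta m\le1$ and $x_j^2\le\beta\eta m$. From $e^x-1\le x+x^2$ we obtain

$$\psi(Z)-\psi(X)=m-\sum_jP_j(X)(e^{x_j}-1)\ \ge\ G_\lambda(X,Z)+\eta|\lambda|m. \tag{6}$$

Let $Y_1,\dots,Y_K$ be a path attaining $W_\lambda(X)$. By (6), every box $Z$ on this path satisfies

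$$\psi(Z)\ge\psi(X)+W_\lambda(X). \tag{7}$$

The same holds for every $Z$ at most $J$ levels below $Y_K$. Indeed, these further steps lose at most $2J|\lambda|\le\eta K|\lambda|$, and the last term of (6) covers this loss.

*Step 3: continuation to level $H$.* We show by induction from level $H$ upwards that every box is safe with probability at least $\rho/2$, whatever its lag. Probabilities here refer to the patterns in the subtree of the box. Boxes of level $H$ are safe.

Let $k(X)<H$. If $k(X)+K+J\ge H$, then (7) holds along a whole path to level $H$, so that

$$M'(X)\ge\psi(X)+W_\lambda(X). \tag{8}$$

Otherwise, condition on the patterns that determine the first $K+J$ levels below $X$. There are at least $2^J$ boxes exactly $J$ levels below $Y_K$. By induction they are safe independently, each with probability at least $\rho/2$. If one of them is safe, then (8) holds. By (4), the conditional probability that none is safe is at most $\exp(-2^J\rho/2)\le e^{-H}$.

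In both cases $X$ is safe with probability at least $(1-e^{-H})\rho\ge\rho/2$, which completes the induction. We also obtain

$$\mathbb E\,\Gamma(X)\ge(1-e^{-H})\,\nu. \tag{9}$$

*Step 4: conclusion.* Every box of level at most $J$ has $\psi\ge-e^{1.2\beta J}\ge-2$. With probability at least $1-e^{-H}$ some box of level $J$ is safe, and then $M(X_0)\ge-2$. In that case $\psi(X^*)\ge-2$ by (5). A box of level $H$ with some $u_j>0$ has $P_j>e^L/d=2H$, and hence $\psi<-H$. So $X^*$ is a solution.

We always have $M(X_0)\ge-e^{1.2\beta H}\ge-e^H$. Therefore $\mathbb E\,M(X_0)\ge-3$.

The lag of $X$, and the event that $X$ is subdivided, depend only on patterns outside the subtree of $X$. Taking expectations in (5) and using (9) and $\psi(X^*)\le H$, we get

$$(1-e^{-H})\,\nu\,\mathbb E\,T\le H+3 .$$

This implies the stated bound. □

It remains to derive the hypothesis of Lemma 2 from the mere existence of solutions. We use the standard exponential change of measure for branching random walks.

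**Lemma 3.** *For $\delta\in(0,1]$ and $s\ge2$ there is $\rho_0=\rho_0(\delta,s)>0$ with the following property. If the problem is $\delta$-solvable and $\eta\le\delta/8$, then*

$$\mathbb P\big(W_\lambda\ge\delta(1+|\lambda|)/8\big)\ge\rho_0\qquad\text{for all }\lambda\ge0 .$$

*Proof.* Give a step of gain $G$ the *score* $\frac12\big(G/(1+|\lambda|)-\delta/8\big)$. Scores lie in $[-1,1]$. The path to a solution with margin $\delta$ has gain at least $H(1+(\delta-3\eta)|\lambda|)\ge\frac58\delta H(1+|\lambda|)$. Its total score is therefore at least $\alpha H$, where $\alpha=\delta/4$.

For $\theta\ge0$ let $\phi(\theta)=\ln\mathbb E\sum_ie^{\theta x_i}$, where the $x_i$ are the scores of the steps in one pattern. Solvability gives $e^{H\phi(\theta)}\ge e^{\theta\alpha H}/H$. Since $(\ln H)/H\le\eta^3/8\le\alpha/20$, we have $\phi(\theta)\ge\alpha\theta-\alpha/20$. Since there are at least two subboxes, we also have $\phi(\theta)\ge\ln2-\theta$. Averaging these bounds with weights $1-\alpha/4$ and $\alpha/4$ gives

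$$\phi(\theta)\ge\tfrac23\alpha\theta+\tfrac19\alpha. \tag{10}$$

By (10), the function $\phi(\theta)-\alpha\theta/3$ attains its minimum on $[0,\infty)$. Let $\theta$ be a minimizer. Then $\phi'(\theta)\ge\alpha/3$, with equality if $\theta>0$. Let $\Sigma_m$ be the random walk whose steps have the law

$$E\mapsto e^{-\phi(\theta)}\,\mathbb E\sum_ie^{\theta x_i}\mathbf 1\{x_i\in E\}.$$

Its steps lie in $[-1,1]$ and have mean $\phi'(\theta)$.

Choose an integer $\ell=\ell(\delta)$ with $\ell\ge18/\alpha^2$ and $e^{\alpha\ell/9}\ge4\ell$. By Chebyshev's inequality, the event $A=\{|\Sigma_\ell-\ell\phi'(\theta)|\le\alpha\ell/3\}$ has probability at least $1/2$. On $A$ we have $\Sigma_\ell\ge0$ and $\theta\Sigma_\ell\le\frac23\alpha\theta\ell$. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Hence

$$\mathbb P(A\text{ and }\Sigma_1,\dots,\Sigma_\ell\ge0)\ge1/(2\ell).$$

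Now count the paths of length $\ell$ from a given box whose partial scores are all nonnegative. By (10), their expected number is

$$m_0=e^{\ell\phi(\theta)}\,\mathbb E\big[e^{-\theta\Sigma_\ell};\ \Sigma_1,\dots,\Sigma_\ell\ge0\big]\ge\frac{e^{\alpha\ell/9}}{2\ell}\ge2 .$$

Concatenating such paths gives a Galton–Watson process with mean $m_0$ and at most $D=s^\ell$ offspring. The offspring variance is at most $m_0(D-m_0)$. The generation sizes $Z_t$ therefore satisfy

$$\frac{\mathbb E\,Z_t^2}{(\mathbb E\,Z_t)^2}\le1+\frac{D-m_0}{m_0-1}\le D .$$

So $\mathbb P(Z_t>0)\ge1/D$ for every $t$. With probability at least $\rho_0=1/D$ there is thus a path of length $K$ whose partial scores are all nonnegative. Each partial gain of that path is at least $\delta(1+|\lambda|)/8$. □

We can now prove the main result.

**Theorem 2.** *For $\delta\in(0,1]$ and $s\ge2$ there are $\eta_0,C>0$, depending only on $\delta$ and $s$, with the following property. Consider a $\delta$-solvable problem in the random model, with any law $\mu$ and any number of constraints, such that*

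$$\eta=2\big(\ln^2(2dH)/H\big)^{1/3}\le\eta_0 .$$

*(a) Rule C9 returns a solution with probability at least $1-e^{-H}$, and $\mathbb E\,T\le CH$.*

*(b) Suppose that some selection rule, which may know $\mu$, generates a solution within $N$ subdivisions with probability at least $1/H$. Then*

$$\mathbb E\,T\le(1+C\eta)\,N .$$

The competing rule in (b) is not required to attain any margin.

*Proof.* Put $c_0=\delta\rho_0/8$ and $\eta_0=c_0/12$. Lemma 3 gives $\rho\ge\rho_0\ge\eta$ and

$$\sigma(\lambda)\ge c_0(1+|\lambda|). \tag{11}$$

So $\nu\ge c_0$, and (a) follows from Lemma 2.

For (b) we bound $\sigma(\lambda)$ from below for each $\lambda$. If $1+|\lambda|\ge1/c_0$, then (11) gives $\sigma(\lambda)\ge1\ge H/N$.

Let $1+|\lambda|<1/c_0$. Stop the competing rule after at most $N$ subdivisions, and let $A$ be the event that it has generated a solution $Y$. On $A$ all ancestors of $Y$ have been subdivided, and $z_j(Y)\le0$ for all $j$. Lemma 1(a) and (4) give

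$$\sum_{X\in\mathcal D}W_\lambda^+(X)\ge H-3\eta H|\lambda|-2K|\lambda|\ge H(1-4\eta/c_0).$$

Apply Lemma 1(b) with $\theta=\eta$. Since $\ln(1/q)\le L$, we obtain from (4)

$$\eta H(1-4\eta/c_0)\le\eta(1+\eta)\,\sigma(\lambda)N+\frac{\eta^2H}{2c_0}.$$

Hence $\sigma(\lambda)\ge(1-6\eta/c_0)H/N$. This bound now holds for every $\lambda$, and so it holds for $\nu$. By Lemma 2,

$$\mathbb E\,T\le\frac{1+4/H}{1-6\eta/c_0}\,N .$$

Since $4/H\le\eta$ and $6\eta/c_0\le1/2$, assertion (b) follows. □

*Remark 1.* A box removed by the feasibility test, or by the cut-off test with $\hat f$, has no solution below it. Removing subtrees does not change the order in which C9 selects the other boxes. So whenever C9 returns a solution, it also does so with these tests, and no later. The rule itself deletes nothing, and the search can be continued to a complete verification.

*Remark 2.* The constants are uniform in $\mu$ and $r$, and the ratio tends to 1 as long as $\ln(r+1)=o(\sqrt H)$. They are not small: the proof gives $C=s^{O(\delta^{-2})}$.

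### 4.3. Analysis without a target value

We now drop the target $\hat f$ and give the algorithm a budget instead. We also let the changes of the enclosures shrink with the boxes.

Suppose the tree consists of $R$ *sweeps* of $H$ levels each. The patterns are drawn as in Definition 1, but in sweep $i$ all changes are multiplied by a known factor $a_i\in(0,1]$. The choice $H=n$, $a_i=2^{1-i}$ models cyclic bisection with first-order inclusion functions. We apply C9 block by block. Blockwise search of random trees also appears in [3, 9], and learning a plan from an initial part of the run in [8].

**Theorem 3.** *Fix $r$, $s$, $R$, $B\ge1$ and $\delta\in(0,1)$. There is a selection rule, which is given a budget $N\le BH$ but neither $\mu$ nor a target value, with the following property for all sufficiently large $H$, uniformly in $\mu$.*

*Suppose that some rule always returns a box $Y$ of the last level, makes at most $N$ subdivisions on average, and has $\mathbb E\,\overline{\mathbf g}_j(Y)\le-\delta H$ for $j=1,\dots,r$. Then, with probability at least $1-\delta$, the new rule makes at most $(1+\delta)N$ subdivisions and returns a certainly feasible box $X^*$ of the last level with*

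$$\overline{\mathbf f}(X^*)\le\mathbb E\,\overline{\mathbf f}(Y)+\delta H .$$

*Proof.* All decrements are measured before multiplication by $a_i$. Put $\kappa=\delta/(8R)$, and let $\mathcal B$ be the set of vectors in $[0,1]^d$ whose coordinates are multiples of $\kappa$. Fix a block depth $h$, and compute $\eta$, $\beta$ and $K$ with $h$ in place of $H$. Choose $h$ so large that

$$\eta\le\kappa/(5B),\qquad 4/h\le\delta/4,\qquad e^{-h}\le\kappa .$$

For $b\in\mathcal B$, a *$b$-block* runs C9 for $h$ levels below the current box, with required decrement $hb$. The returned box becomes the current one, and the other boxes are set aside. Let $t(b)$ and $D(b)$ be the mean cost and the mean decrement of a $b$-block, both divided by $h$. Each block starts in an untouched subtree, and its cost and decrement are bounded independently of $H$ and $\mu$.

*The rule.* First run $\lceil\sqrt H\rceil$ blocks of each type, one after another. This takes $O(\sqrt H)$ levels and subdivisions, and gives empirical means $\hat t$ and $\hat D$. Call a plan $(b^1,\dots,b^R)\in\mathcal B^R$ *admissible* if

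$$H\sum_i\hat t(b^i)\le(1+\delta/2)N,\qquad \overline{\mathbf g}_j(X_0)-H\sum_ia_i\hat D_j(b^i)\le-\delta H/2\quad(j=1,\dots,r).$$

Choose an admissible plan that maximizes $\sum_ia_i\hat D_0(b^i)$, or any plan if none is admissible. In sweep $i$ run $b^i$-blocks as long as they fit, and complete the sweep by fewer than $h$ arbitrary steps.

*Existence of a good plan.* Let $N_i$ be the mean number of subdivisions of the competing rule in sweep $i$. Let $Hc^i$ be the mean decrement in that sweep along the path to $Y$. Let $b^i_j$ be the largest multiple of $\kappa$ not exceeding $(c^i_j-\kappa)^+$. Then $b_j^i\ge c_j^i-2\kappa$, and $c^i_j-b^i_j\ge\kappa$ for every coordinate that is not omitted.

Form the gains with $b=b^i$. Apply Lemma 1(a) to the part of the path to $Y$ in sweep $i$, and Lemma 1(b) with $q=1$ and $\theta\to0$. Since $2K\le\eta h\le\eta H$, we get

$$N_i\,\sigma(\lambda)\ge H\big(1+(\kappa-4\eta)|\lambda|\big)\ge H\big(1+\kappa|\lambda|/5\big).$$

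Hence $\nu\ge H/N_i$. Since $W_\lambda\le1+|\lambda|$ and $N_i\le BH$, we also get $\rho\ge\kappa/(5B)\ge\eta$. Lemma 2 with depth $h$ now gives

$$t(b^i)\le(1+\delta/4)N_i/H,\qquad D_j(b^i)\ge(1-e^{-h})\,b^i_j\ge c^i_j-3\kappa .$$

Evaluated with the true means, this plan costs at most $(1+\delta/4)N$. Each of its final upper bounds exceeds the mean of the corresponding bound at $Y$ by at most $3\kappa RH=3\delta H/8$.

*Conclusion.* By Chebyshev's inequality, the following statements hold with probability $1-o(1)$, uniformly in $\mu$:

- all empirical means are within $o(1)$ of the true means;
- the actual cost and final upper bounds are within $o(H)$ of those predicted for the chosen plan.

Since $N\ge H$, the good plan is then admissible for large $H$. The predicted objective value of the chosen plan is therefore at least as good. The assertions on cost, feasibility and objective value follow. □

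## 5. Conclusions and future research

For strictly solvable problems in the random model, the choice of the selection rule is settled to first order as the depth grows. The product form proposed in [11] can be kept. Its factors should measure the lag behind a schedule fixed at the initial box, since the raw feasibility degrees can mislead the search for exponentially many steps. With this change, knowing the distribution gives no first-order advantage. For fixed $r$ and linear budgets, knowing the minimum value gives none either, up to the margins in Theorem 3.

Three questions remain open. Our proof of optimality fixes the subdivision rule, so it does not cover the joint choice of the box and the multisection type. It also uses independence between subdivisions, which individual smooth problems do not have. Finally, we have made no numerical experiments, and the parameters (2) were chosen for the proofs. They would need tuning at the depths met in practice.

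## References

1. D. Aldous (1992), Greedy search on the binary tree with random edge-weights, *Combinatorics, Probability and Computing* 1, 281–293.
2. D. Aldous (1998), A Metropolis-type optimization algorithm on the infinite tree, *Algorithmica* 22, 388–412.
3. L. Addario-Berry and P. Maillard (2020), The algorithmic hardness threshold for continuous random energy models, *Mathematical Statistics and Learning* 2, 77–101.
4. L.G. Casado, J.A. Martínez, and I. García (2001), Experiments with a new selection criterion in a fast interval optimization algorithm, *Journal of Global Optimization* 19, 247–264.
5. T. Csendes (2001), New subinterval selection criteria for interval global optimization, *Journal of Global Optimization* 19, 307–327.
6. T. Csendes (2004), Generalized subinterval selection criteria for interval global optimization, *Numerical Algorithms* 37, 93–100.
7. N.R. Devanur, K. Jain, B. Sivan, and C.A. Wilkens (2019), Near optimal online algorithms and fast approximation algorithms for resource allocation problems, *Journal of the ACM* 66, Article 7.
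8. N.R. Devanur and T.P. Hayes (2009), The adwords problem: online keyword matching with budgeted bidders under random permutations, Proceedings of the 10th ACM Conference on Electronic Commerce, 71–78.
9. R.M. Karp and J. Pearl (1983), Searching for an optimal path in a tree with random costs, *Artificial Intelligence* 21, 99–116.
10. V. Kreinovich and T. Csendes (2001), Theoretical justification of a heuristic subbox selection criterion, *Central European Journal of Operations Research* 9, 255–265.
11. M.Cs. Markót, J. Fernández, L.G. Casado, and T. Csendes (2006), New interval methods for constrained global optimization, *Mathematical Programming* 106, 287–318.
12. C.J.H. McDiarmid and G.M.A. Provan (1991), An expected-cost analysis of backtracking and non-backtracking algorithms, Proceedings of IJCAI-91, 172–177.
13. B. Neveu, G. Trombettoni, and I. Araya (2016), Node selection strategies in interval branch and bound algorithms, *Journal of Global Optimization* 64, 289–304.
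14. R. Pemantle (2009), Search cost for a nearly optimal path in a binary tree, *Annals of Applied Probability* 19, 1273–1291.
15. P. Raghavan (1988), Probabilistic construction of deterministic algorithms: approximating packing integer programs, *Journal of Computer and System Sciences* 37, 130–143.
16. G. Weiss (1988), Branching bandit processes, *Probability in the Engineering and Informational Sciences* 2, 269–278.
17. Y. Zhang (2026), Nested search, arXiv:2602.03720.
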